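\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spa}{span}

\title{Inverse optimization with many cost functions:\\
an asymptotically tight oracle lower bound\\ for the weighted span objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse optimization problem asks for a small change of the costs under which a prescribed solution is optimal. B\'erczi, Mendoza-Cadena and Varga proposed to measure the change by its \emph{weighted span}. For $k$ cost functions on $n$ elements that have to be modified by the same vector, they sketched an algorithm making $O(k\cdot n^2\cdot\|w\|_{-1}^6)$ calls to an optimization oracle, where $\|w\|_{-1}$ is the sum of the reciprocal weights. They also observed that, unlike under the $\ell_\infty$-norm, the cost functions cannot be treated one by one.

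We determine the number of calls asymptotically in the range $\log k\ll n\ll k$. Every deterministic algorithm needs $(3-o(1))k$ calls, even for unit weights, $0$--$1$ costs and no bound-constraints, and even if it may submit arbitrary cost functions to the oracle. A matching algorithm makes $(3+o(1))k$ calls for all weights, costs and bounds; here only calls are counted, not running time. In the same range, the optimal constant is $2$ for randomized algorithms with vanishing error probability, and it is $1$ for deterministic algorithms under the weighted $\ell_\infty$-norm.

\medskip
\noindent\textbf{Keywords:} Adversary argument, Inverse optimization, Multiple cost functions, Oracle complexity, Span
\end{abstract}

\section{Introduction}

In inverse optimization, a solution of a combinatorial problem is fixed in advance, and the costs are to be adjusted so that this solution becomes a cheapest one. The adjustment is called a deviation vector. Its weighted span, introduced by B\'erczi, Mendoza-Cadena and Varga~\cite{span}, is the length of the shortest interval containing all of its weighted coordinates. A small span thus means that all elements are treated nearly alike.

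The span behaves differently from the $\ell_\infty$-norm when one deviation vector has to serve $k$ cost functions. For the $\ell_\infty$-norm, one solves $k$ separate problems and keeps the largest answer. An example in~\cite[Section~4]{span} shows that this fails for the span, since one cost function may call for shifting all costs up and another for shifting them down. The remedy given there is to process the cost functions together, and the resulting bound on the number of oracle calls is $k$ times the bound for one cost function.

We ask how many calls an additional cost function really requires, and whether the interaction between the cost functions has a price that no algorithm can avoid. For deterministic algorithms and large $k$, the answer is three calls for the span, against one call for the $\ell_\infty$-norm.

\paragraph*{Previous work.}
Inverse problems with multiple cost functions were introduced in~\cite{multi} for the $\ell_1$-norm, and were studied for the weighted $\ell_\infty$-norm in~\cite{infty}. For the weighted span, the bound of~\cite{span} is $O(k\cdot n^2\cdot\|w\|_{-1}^6)$ calls. Here $\|w\|_{-1}=\sum_s 1/w(s)$, with $w$ scaled so that the terms are integers. We are not aware of a better bound stated for this problem, or of a lower bound exceeding $k$.

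Two general lines of work give bounds that are additive in $k$. Gao, Guibas, Kirkpatrick, Laaser and Saxe~\cite{gao} showed that finding the largest of $k$ numbers from a finite universe $\mathcal U$ takes $\Theta(k+\log|\mathcal U|)$ evaluations of unary predicates. This is the one-dimensional analogue of our problem. Randomized algorithms for low-dimensional linear programming, such as Clarkson's~\cite{clarkson}, can handle $k$ bundles of constraints with $O(k)$ expected violation tests and a polylogarithmic number of small subproblems; see Chan, Har-Peled and Jones~\cite{chj}. Neither line gives a deterministic bound or a sharp constant for the span.

Several of our tools are borrowed. Zooming in recursively on the crossing of two curves is used in lower bounds for multi-pass linear programming~\cite{chanchen,akz}. The parity argument of Lemma~\ref{lem:index} goes back to Jeroslow~\cite{jeroslow}. Lemma~\ref{lem:probe} is a weighted majority argument~\cite{lw} with a skewed threshold, similar to those used for learning with one-sided feedback~\cite{apple}. Pairing constraints so that one of the two becomes irrelevant is in the spirit of the prune-and-search method of Megiddo~\cite{megiddo} and Dyer~\cite{dyer}.

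\paragraph*{Problem formulation.}
We write $[k]=\{1,\dots,k\}$, and $c(X)=\sum_{s\in X}c(s)$. An instance consists of a ground set $S$ with $n$ elements, a family $\cF\subseteq 2^S$, an \emph{input solution} $F^*\in\cF$, cost functions $c^1,\dots,c^k\in\R^S$, positive weights $w\in\R^S$, and bounds $\ell\colon S\to\R\cup\{-\infty\}$ and $u\colon S\to\R\cup\{+\infty\}$ with $\ell\le u$. A \emph{deviation vector} $p\in\R^S$ is \emph{feasible} if
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item $(c^j-p)(F^*)\le(c^j-p)(F)$ for all $F\in\cF$ and $j\in[k]$, and
\item $\ell\le p\le u$.
\end{enumerate}
The task is to find a feasible $p$ minimizing $\spa_w(p)=\max_s w(s)p(s)-\min_s w(s)p(s)$, or to report that none exists. The instance is \emph{unconstrained} if $\ell\equiv-\infty$ and $u\equiv+\infty$. Under the weighted $\ell_\infty$-norm, the objective is $\max_s w(s)|p(s)|$ instead.

An algorithm knows all the data except $\cF$. As in~\cite{span}, it accesses $\cF$ through an oracle $\cO$ that, given any $c'\in\R^S$, returns a member of $\cF$ of minimum $c'$-cost. The algorithm has to be correct however $\cO$ breaks ties. Unless running time is mentioned, we count only the calls to $\cO$.

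\paragraph*{Our results.}
The main result is a lower bound. For every $\eps>0$ there is a constant $C_\eps$ such that, if $k\ge C_\eps$ and $n\ge C_\eps\log k$, every deterministic algorithm makes more than $(3-\eps)k$ calls in the worst case (Theorem~\ref{thm:lower}). This holds for unconstrained instances with unit weights and $0$--$1$ costs, and already for computing the optimum value. Some condition of the form $n=\Omega(\log k)$ is needed, because $2^n$ calls reveal $\cF$.

The constant is best possible. We give a deterministic algorithm making $3k+O(k^{4/5}\lambda^{1/5}+\lambda)$ calls with $\lambda=n+\log k$, for arbitrary weights, costs and bounds (Theorem~\ref{thm:upper}). In particular, $O(k+n)$ calls always suffice. The computation between the calls may take time exponential in $n$. If the costs, the finite bounds and the reciprocal weights are integers of absolute value at most $\Gamma$, then a variant runs in polynomial time and obeys the same bound with $\lambda=\log(2n\Gamma)$.

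For comparison, we also treat randomized algorithms (Theorem~\ref{thm:random}) and the $\ell_\infty$-norm (Theorem~\ref{thm:infty}). If $k\to\infty$, $n/\log k\to\infty$ and $n/k\to0$, then the optimal worst-case numbers of calls are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Objective & Algorithms & Calls\\ \hline
weighted span & deterministic & $(3+o(1))k$\\
weighted span & randomized, error probability $o(1)$ & $(2+o(1))k$\\
weighted $\ell_\infty$-norm & deterministic & $(1+o(1))k$\\ \hline
\end{tabular}
\end{center}

Section~\ref{sec:plane} restates the problem in the plane. The lower bound is proved in Section~\ref{sec:lower}, and the matching algorithm is given in Section~\ref{sec:algorithm}. Section~\ref{sec:compare} contains the two comparisons. The polynomial-time variant is deferred to the appendix.

\section{Deviation vectors as points in the plane}
\label{sec:plane}

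It was shown in~\cite[Section~2]{span} that two parameters suffice to describe an optimal deviation vector. We need this fact in a geometric form and for several cost functions, so we include the short proof. For a point $z=(\Delta,\delta)\in\R^2$, call $\Delta$ its \emph{abscissa} and $\delta$ its \emph{height}, and let
\[
p_z(s)=\begin{cases}\min\{(\delta+\Delta)/w(s),\,u(s)\}&\text{if }s\in F^*,\\
\max\{\Delta/w(s),\,\ell(s)\}&\text{if }s\in S\setminus F^*.\end{cases}
\]
For $j\in[k]$ and $F\subseteq S$, define
\begin{align*}
K_0&=\{(\Delta,\delta)\mid \delta\ge0,\ \Delta\le\min\nolimits_s w(s)u(s),\ \delta+\Delta\ge\max\nolimits_s w(s)\ell(s)\},\\
K_{j,F}&=\{z\in K_0\mid c^j(F^*)-c^j(F)\le p_z(F^*\setminus F)-p_z(F\setminus F^*)\}.
\end{align*}
Finally, let $K_j=\bigcap_{F\in\cF}K_{j,F}$ and $K=\bigcap_{j\in[k]}K_j$.

\begin{lemma}\label{lem:plane}\mbox{}
\begin{enumerate}[label=(\alph*)]\itemsep0em
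\item There is a list of at most $3+k4^n$ linear inequalities, not depending on $\cF$, such that each of the sets $K_0$ and $K_{j,F}$ is described by some of them. These sets are closed under adding nonnegative multiples of $(0,1)$ and $(-1,1)$.
\item A point $z=(\Delta,\delta)$ lies in $K$ if and only if some feasible deviation vector $p$ satisfies $\Delta\le w(s)p(s)\le\delta+\Delta$ for all $s\in S$. In this case $p_z$ is such a vector.
\end{enumerate}
\end{lemma}
\begin{proof}
The expression $p_z(F^*\setminus F)-p_z(F\setminus F^*)$ is a sum of at most $n$ terms, each the minimum of at most two affine functions of $z$. Hence it is the minimum of at most $2^n$ affine functions. Moving $z$ in direction $(0,1)$ or $(-1,1)$ neither decreases $\delta+\Delta$ nor increases $\Delta$. Such a move therefore keeps $z$ in $K_0$ and does not decrease the expression. This proves~(a).

If $z\in K_0$, then $\ell(s)\le p_z(s)\le u(s)$ and $\Delta\le w(s)p_z(s)\le\delta+\Delta$ for all $s$. If moreover $z\in K$, then $p_z$ is feasible. Conversely, let $p$ be as in~(b). Then $z\in K_0$, and we have $p_z\ge p$ on $F^*$ and $p_z\le p$ on $S\setminus F^*$. So the feasibility of $p$ gives $z\in K$.
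\end{proof}

Thus the optimum value is the height of a lowest point $z$ of $K$, and $p_z$ is an optimal deviation vector. For $z=(\Delta,\delta)$, consider the two closed quadrants below $z$,
\[
Q^-(z)=(-\infty,\Delta]\times(-\infty,\delta]\quad\text{and}\quad Q^+(z)=[\Delta,+\infty)\times(-\infty,\delta].
\]

\begin{cor}\label{cor:quadrant}
If one of the sets $K_0$, $K_{j,F}$, $K_j$ meets both $Q^-(z)$ and $Q^+(z)$, then it contains $z$.
\end{cor}
\begin{proof}
Take a point of the set in each quadrant and raise both to the height of $z$. They stay in the set, which is convex, and $z$ lies between them.
\end{proof}

To \emph{test} a point $z$ against $K_j$, we check whether $z\in K_0$, and if so, we call $\cO$ with $c^j-p_z$. If the answer is $F$, then $z\in K_j$ holds exactly when $z\in K_{j,F}$. A failed test thus provides an explicit set, $K_0$ or $K_{j,F}$, that contains $K$ but not $z$. By Corollary~\ref{cor:quadrant}, it identifies one of $Q^-(z)$ and $Q^+(z)$ as disjoint from $K$.

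\section{Lower bound}
\label{sec:lower}

In our instances, every solution other than $F^*$ forces the points of $K$ to lie above a line. Solutions smaller than $F^*$ give decreasing lines, larger ones give increasing lines, and the optimum is the crossing of a line of each kind. The adversary delays deciding which two cost functions are responsible for these lines. The proof has four steps.

\medskip\noindent\textbf{Step 1. Nesting pairs of lines.} We build a tree of possible locations of the optimum. From each node, the optimum can move to one of many places on the left, or to one of many places on the right.

\medskip\noindent\textbf{Step 2. Encoding lines by sets.} All cost functions share one oracle, which accepts arbitrary queries. We encode the lines so that a call nevertheless concerns only one cost function, and can examine only one of the places on each side.

\medskip\noindent\textbf{Step 3. Balancing the two sides.} After a move to the right, the cost functions just examined can no longer supply the decreasing line, but almost all of those that could supply the increasing line still can. A move to the left has the opposite effect. We show how to keep candidates of both kinds for almost $3k$ calls.

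\medskip\noindent\textbf{Step 4. Answering the calls.} We combine these ingredients into an adversary.

\subsection{Nesting pairs of lines}

We identify a \emph{line} $f(x)=ax+b$ with $(a,b)\in\R^2$, and measure distances between lines in the maximum norm. The letter $\sigma$ denotes a sign in $\{-,+\}$. Let $U^-=(-2,-1)\times(0,1)$ and $U^+=(1,2)\times(0,1)$. A line of $U^-$ crosses a line of $U^+$ at a point $(x,h)$ with $|x|<1/2$ and $h>0$, the height $h$ being a convex combination of the two intercepts.

A \emph{state} is a pair $v=(U_v^-,U_v^+)$ of nonempty open sets $U_v^\sigma\subseteq U^\sigma$. A \emph{crossing of $v$} is the common point of a line of $U_v^-$ and a line of $U_v^+$.

\begin{lemma}\label{lem:branch}
Let $v$ be a state and $M\ge2$ an integer. There are a number $\rho_v>0$, sets $B_v^\sigma\subseteq U_v^\sigma$, and states $v(\sigma,i)$ for $\sigma\in\{-,+\}$ and $i\in[M]$, called the children of $v$, with the following properties.
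\begin{enumerate}[label=(\alph*)]\itemsep0em
\item Every child $v'$ satisfies $U_{v'}^-\subseteq U_v^-$ and $U_{v'}^+\subseteq U_v^+$.
\item Every line of $B_v^-\cup B_v^+$ passes below every crossing of every child.
\item If $f\in U^\sigma_{v(\sigma,i)}$ and $f'\in U^\sigma_{v(\sigma,i')}$ with $i\ne i'$, then $B_v^\sigma$ contains all lines at distance at most $\rho_v$ from $(f+f')/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pick lines $g^-\in U_v^-$ and $g^+\in U_v^+$, and let $x_0$ be the abscissa of their crossing. Consider the parabolas $\pi^\sigma(x)=g^\sigma(x)+(x-x_0)^2$. For $\theta>0$, let $x_{\sigma,i}=x_0+\sigma i\theta$ and $z_{\sigma,i}=(x_{\sigma,i},\pi^\sigma(x_{\sigma,i}))$. Since $g^+-g^-$ is increasing and vanishes at $x_0$, all $2M$ points $z_{\sigma,i}$ lie on the graph of $\max\{\pi^-,\pi^+\}$.

Let $t_{\sigma,i}(x)=\pi^\sigma(x)-(x-x_{\sigma,i})^2$ be the tangent of $\pi^\sigma$ at $z_{\sigma,i}$, and let $t'_{\sigma,i}$ be the line through $z_{\sigma,i}$ parallel to $g^{-\sigma}$. For $i\ne i'$, the line $t_{\sigma,i,i'}=(t_{\sigma,i}+t_{\sigma,i'})/2$ is everywhere strictly below $\pi^\sigma$. Hence it passes strictly below all $2M$ points. As $\theta\to0$, the lines $t_{\sigma,i}$ and $t_{\sigma,i,i'}$ tend to $g^\sigma$, while $t'_{\sigma,i}$ tends to $g^{-\sigma}$. Fix $\theta$ so small that the former lie in $U_v^\sigma$ and the latter in $U_v^{-\sigma}$.

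Let $U^\sigma_{v(\sigma,i)}$ and $U^{-\sigma}_{v(\sigma,i)}$ be the open balls of radius $\rho_v$ around $t_{\sigma,i}$ and $t'_{\sigma,i}$, respectively. Let $B_v^\sigma$ be the union of the open balls of radius $2\rho_v$ around the lines $t_{\sigma,i,i'}$ with $i\neq i'$. Then (c) follows from the triangle inequality. For small enough $\rho_v$, all the required containments hold because the sets $U_v^\sigma$ are open, and (b) holds by continuity.
\end{proof}

Start from the root $(U^-,U^+)$ and apply the lemma repeatedly down to depth $T$. We call the resulting finite tree of states the \emph{$(M,T)$-tree}. Given a positive integer $N$, a \emph{grid line} is a line in $\frac1N\mathbb Z^2$. We say that $N$ is \emph{fine} for the tree if $1/N\le\rho_v$ for every inner node $v$, and every set $U_v^\sigma$ of the tree contains two distinct parallel grid lines. Every sufficiently large $N$ is fine.

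\subsection{Encoding lines by sets}
\label{sec:encode}

Let $N$ be a positive integer and $r=\lceil\log_2k\rceil+1$. Call a word in $\{0,1\}^r$ \emph{even} or \emph{odd} according to its number of ones, and fix distinct even words $y^1,\dots,y^k$. The ground set consists of the following disjoint parts:
\begin{itemize}\itemsep0em
\item the input solution $F^*$, of size $3N(r+1)$,
\item a set $D=D_0\cup D_1$, where $D_0$ and $D_1$ are disjoint, $|D_0|=5N$ and $|D_1|=N$,
\item blocks $E_{t,0}$ and $E_{t,1}$ for $t\in[r]$, each of size $3N$.
\end{itemize}
These are $9N(r+1)$ elements. Any larger $n$ is reached by adding elements that belong to no solution. For a word $y$, let $E_y=\bigcup_{t\in[r]}E_{t,y_t}$. The cost function $c^j$ is $1$ on $D_1$, on a fixed $N$-element subset of $F^*$, and on the blocks outside $E_{y^j}$. It is $0$ elsewhere. The weights are $1$, and there are no bounds.

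To a set $X\subseteq D$ we assign the line
\[
f_X(x)=\frac{|X|-3N}{N}\,x+\frac{N-|X\cap D_1|}{N}.
\]
Every grid line $(a,b)\in U^-\cup U^+$ arises in this way: take $N(1-b)$ elements from $D_1$ and $N(2+a+b)$ elements from $D_0$. A \emph{system} is a tuple $\cL=(\cL_1,\dots,\cL_k)$ of subsets of $U^-\cup U^+$. It defines the family
\[
\cF(\cL)=\{F^*\}\cup\{E_y\cup X\mid y\text{ odd},\ X\subseteq D\}\cup\{E_{y^j}\cup X\mid j\in[k],\ X\subseteq D,\ f_X\in\cL_j\}.
\]
Only $\cL$ will be hidden from the algorithm.

\begin{lemma}\label{lem:value}
Suppose that $\bigcup_j\cL_j$ contains grid lines $f^-\in U^-$ and $f^+\in U^+$, and that none of its lines passes above their crossing $(x,h)$. Then the minimum span for $\cF(\cL)$ is $h/(3r+3)$.
\end{lemma}
\begin{proof}
Let $F=E_y\cup X$, and let $d(y,y^j)$ denote the Hamming distance. We have $c^j(F^*)=N$, $c^j(F)=3Nd(y,y^j)+|X\cap D_1|$, and $|F|-|F^*|=|X|-3N$. As $F$ is disjoint from $F^*$, a point $(\Delta,\delta)$ with $\delta\ge0$ lies in $K_{j,F}$ if and only if
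\begin{equation}\label{eq:constraint}
(3r+3)\,\delta\ \ge\ f_X(\Delta)-3\,d(y,y^j).
\end{equation}
So every point of $K$ satisfies $(3r+3)\delta\ge\max\{f^-(\Delta),f^+(\Delta)\}\ge h$. Conversely, the point $(x,h/(3r+3))$ satisfies~\eqref{eq:constraint} for all $j$ and all members $E_y\cup X$ of $\cF(\cL)$. For $y=y^j$ this is the assumption. For $y\ne y^j$ it follows from $f_X(x)\le 3|x|+1<3$ and $h>0$.
\end{proof}

The next two lemmas limit what a single call can reveal.

\begin{lemma}\label{lem:index}
Every $c'\in\R^S$ can be assigned an index $j(c')\in[k]$ such that, for all $j\ne j(c')$ and $X\subseteq D$, some odd word $y$ satisfies $c'(E_y\cup X)\le c'(E_{y^j}\cup X)$.
\end{lemma}
\begin{proof}
For $j\ne j'$, choose a position in which $y^j$ and $y^{j'}$ differ, and flip it in both words. This gives odd words $y$ and $y'$ with $c'(E_y)+c'(E_{y'})=c'(E_{y^j})+c'(E_{y^{j'}})$. Hence at most one $j$ satisfies $c'(E_{y^j})<c'(E_y)$ for all odd $y$. Let $j(c')$ be this $j$ if it exists, and $1$ otherwise.
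\end{proof}

We call $j(c')$ the \emph{index} of the call $c'$. It does not depend on $\cL$. By the lemma, an answer to $c'$ stays optimal when the sets $\cL_j$ with $j\ne j(c')$ are enlarged.

Now let $N$ be fine for the $(M,T)$-tree, let $v$ be an inner node, and fix a system $\cL$. A call $c'$ with index $j$ \emph{exposes} the child $v(\sigma,i)$ if there is a set $X\subseteq D$ with $f_X\in U^\sigma_{v(\sigma,i)}$ such that $E_{y^j}\cup X$ has strictly smaller $c'$-cost than every member of $\cF(\cL)$.

\begin{lemma}\label{lem:expose}
If $B_v^\sigma\subseteq\cL_j$, then a call with index $j$ exposes at most one of $v(\sigma,1),\dots,v(\sigma,M)$.
\end{lemma}
\begin{proof}
Suppose that $c'$ exposes two of them, as witnessed by $X$ and $X'$. Define $Y,Y'\subseteq D$ by putting $X\cap X'$ into both, and dividing each of $(X\triangle X')\cap D_0$ and $(X\triangle X')\cap D_1$ between them as evenly as possible. Then $f_Y$ and $f_{Y'}$ are at distance at most $1/N\le\rho_v$ from $(f_X+f_{X'})/2$. By Lemma~\ref{lem:branch}(c), both $E_{y^j}\cup Y$ and $E_{y^j}\cup Y'$ belong to $\cF(\cL)$. It follows that $c'(X)<c'(Y)$ and $c'(X')<c'(Y')$. This contradicts $c'(X)+c'(X')=c'(Y)+c'(Y')$.
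\end{proof}

\subsection{Balancing the two sides}

The constant $3$ comes from the following game. Initially $A^-=A^+=[k]$. In each phase, an opponent names a set $J\subseteq[k]$ of size at most $m$. We then choose one of $A^-$ and $A^+$ and delete the elements of $J$ from it.

\begin{lemma}\label{lem:game}
Let $0<\gamma\le1/100$ and $m\le\gamma^2k$. If the number $T'$ of phases satisfies $T'm\le(3-9\sqrt\gamma)k$, then we can ensure that $|A^-|,|A^+|>\gamma k/2$ at the end.
\end{lemma}
\begin{proof}
We use the potential
\[
V=|A^-\cup A^+|+2\sqrt{|A^-|\cdot|A^+|},
\]
which starts at $3k$. As long as both sets have size at least $\gamma k$, we make the choice that decreases $V$ less.

Consider such a phase, and write $a=|A^-|$, $b=|A^+|$ and $\beta=\sqrt{b/a}$. Suppose that $J$ has $\nu^-$ elements in $A^-\setminus A^+$, $\nu^+$ elements in $A^+\setminus A^-$, and $\nu$ elements in $A^-\cap A^+$. Deleting $J$ from $A^-$ decreases $V$ by
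\[
\nu^-+2\sqrt b\,\bigl(\sqrt a-\sqrt{a-\nu-\nu^-}\bigr)\le\nu^-+(\nu+\nu^-)\sqrt{\frac{b}{a-m}}\le(1+\gamma)\bigl(\nu^-+(\nu+\nu^-)\beta\bigr),
\]
where we used $m\le\gamma a$ and $(1-\gamma)^{-1/2}\le1+\gamma$. Symmetrically, deleting $J$ from $A^+$ decreases $V$ by at most $(1+\gamma)(\nu^++(\nu+\nu^+)/\beta)$. The average of these two bounds with coefficients $1/(1+\beta)$ and $\beta/(1+\beta)$ is $(1+\gamma)(\nu^-+\nu^++\nu)$. So our choice decreases $V$ by at most $(1+\gamma)m$.

If neither size ever drops below $\gamma k$, we are done. Otherwise, say that $|A^+|$ is the first to do so, in phase $t$. From then on we always delete from $A^-$, so that $|A^+|\ge\gamma k-m>\gamma k/2$ at the end. After phase $t$ we have
\[
3k-(1+\gamma)tm\le V\le|A^-|+\gamma k+2\sqrt\gamma\,k,
\]
and each later phase deletes at most $m$ elements. Therefore the final size of $A^-$ is at least
\[
3k-(1+\gamma)T'm-\gamma k-2\sqrt\gamma\,k\ge(7\sqrt\gamma-4\gamma)k>\gamma k/2.\qedhere
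\]
\end{proof}

\subsection{Answering the calls}

\begin{thm}\label{thm:lower}
For every $\eps\in(0,1]$ there is a constant $C_\eps$ such that the following holds for all $k\ge C_\eps$ and $n\ge C_\eps\log k$. Every deterministic algorithm that computes the minimum span for unconstrained instances with $n$ elements, unit weights and $k$ cost functions in $\{0,1\}^S$ makes more than $(3-\eps)k$ calls to $\cO$ in the worst case.
\end{thm}
\begin{proof}
Let $\gamma=(\eps/10)^2$, $M=\lceil6/\gamma\rceil$ and $T=\lceil6/\gamma^2\rceil$. Fix an $N$ that is fine for the $(M,T)$-tree; it depends only on $\eps$. Choose $C_\eps$ so that the assumptions imply $\gamma^2k\ge1$ and $n\ge9N(r+1)$, and take $S$, $F^*$ and the cost functions from Section~\ref{sec:encode}.

Suppose that an algorithm always makes at most $(3-\eps)k$ calls. Let $m=\lfloor\gamma^2k\rfloor\ge\gamma^2k/2$ and $T'=\lceil(3-\eps)k/m\rceil$. Then $T'\le T$ and $T'm\le(3-\eps+\gamma^2)k\le(3-9\sqrt\gamma)k$. Adding dummy calls, we may assume that the calls form $T'$ phases of $m$ calls each.

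\medskip\noindent\emph{The adversary.} We maintain a node $v$ of the tree, a system $\cL$, the sets $A^-$ and $A^+$ of the game, and a set $R\subseteq[k]$ of discarded indices. Initially $v$ is the root, and $R$ and all sets $\cL_j$ are empty. A phase goes as follows.
\begin{enumerate}\itemsep0em
\item For both signs $\sigma$ and all $j\in A^\sigma\setminus R$, add $B_v^\sigma$ to $\cL_j$.
\item Answer the next $m$ calls by optimal members of $\cF(\cL)$. Let $J$ be the set of their indices.
\item Apply the strategy of Lemma~\ref{lem:game} to $J$. Let $\sigma$ be the sign such that $J$ is deleted from $A^{-\sigma}$.
\item Consider the calls of this phase whose index lies in $A^\sigma\setminus R$. By Lemma~\ref{lem:expose}, some child $v(\sigma,i)$ is exposed by at most $m/M$ of them. Add the indices of the calls among them that expose this child to $R$, and replace $v$ by $v(\sigma,i)$.
\end{enumerate}

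\noindent\emph{Consistency.} Let $\overline\cL$ be the system obtained from $\cL$ by adding all of $U_v^\sigma$ to $\cL_j$, for both signs $\sigma$ and all $j\in A^\sigma\setminus R$. We claim that after every phase,
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item every line of $\bigcup_j\cL_j$ passes below every crossing of $v$, and
\item every answer given so far belongs to $\cF(\cL)$ and is optimal in $\cF(\overline\cL)$ for its call.
\end{enumerate}
Both statements are void initially. A crossing of a child is also a crossing of its parent, so (i) persists for the old lines. For the lines added in step~1, it is Lemma~\ref{lem:branch}(b).

During a phase, $\cL$ can only grow and $\overline\cL$ can only shrink, so (ii) persists for the old answers. Let $c'$ be a call of the current phase, and let $j$ be its index. Suppose that at the end of the phase some member of $\cF(\overline\cL)$ is cheaper than the answer. By Lemma~\ref{lem:index}, this member has the form $E_{y^j}\cup X$, and $f_X\in\overline\cL_j\setminus\cL_j$. After step~3 we have $j\notin A^{-\sigma}$. Hence $j\in A^\sigma\setminus R$, and $f_X$ lies in the set $U^\sigma_{v(\sigma,i)}$ of the child chosen in step~4. But then $c'$ exposes this child, so $j$ was added to $R$, a contradiction. This proves the claim. Note that by (ii), a repeated call can be given the same answer as before.

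\medskip\noindent\emph{Indistinguishability.} After the last phase, $|R|\le T'm/M\le\gamma k/2$. By Lemma~\ref{lem:game}, there are indices $j^-\in A^-\setminus R$ and $j^+\in A^+\setminus R$. Add a grid line of $U_v^-$ to $\cL_{j^-}$, and add one of two distinct parallel grid lines of $U_v^+$ to $\cL_{j^+}$. Both resulting systems lie between $\cL$ and $\overline\cL$, so by (ii) all answers are valid for both. By (i), Lemma~\ref{lem:value} applies to both. The two crossings are distinct points of a decreasing line, so the two optimum values differ. The algorithm is therefore wrong on one of the two instances.
\end{proof}

\section{Algorithm}
\label{sec:algorithm}

The algorithm is given a nonempty finite set $Z\subseteq\R^2$ of candidates and a number $\lambda\ge\max\{1,\ln|Z|\}$. It looks for a point of $K$ that is at least as low as every point of $Z\cap K$. In each round it tests one point, the \emph{probe}, against a small group of the sets $K_j$. The round is \emph{accepted} if all these tests succeed, and \emph{rejected} otherwise.

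For the analysis, suppose that $Z\cap K\ne\emptyset$ and let $z^\circ$ be a lowest point of this set. A point is \emph{low} if its height is at most that of $z^\circ$, and \emph{high} otherwise. A round is \emph{useful} if it is accepted and its probe is low. We choose the probes so that almost all rounds are useful, and the groups so that useful rounds make progress.

\subsection{Choosing the probes}
\label{sec:probes}

Let $0<\eta\le1$. Every point of $Z$ carries a \emph{mass}, initially $1$. Let $W>0$ be the total mass at the start of round $t$. Define $\delta_t$ as the smallest number such that the points of height at most $\delta_t$ have mass at least $\eta W$. Among the abscissas of these points, let $\Delta_t$ be a median with respect to the mass. The probe is $z_t=(\Delta_t,\delta_t)$. Each of $Q^-(z_t)$ and $Q^+(z_t)$ then has mass at least $\eta W/2$, while the points strictly lower than $z_t$ have mass less than $\eta W$.

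After an accepted round, the mass of every point strictly lower than $z_t$ is multiplied by $1+\eta$. After a rejected round, we know that one of $Q^-(z_t)$ and $Q^+(z_t)$ misses $K$, and we set the mass of its points to zero.

\begin{lemma}\label{lem:probe}
If $Z\cap K\ne\emptyset$, then the total mass stays positive, and at most $2\eta T+2\lambda/\eta$ of the first $T$ rounds are not useful. This holds however the groups are chosen.
\end{lemma}
\begin{proof}
Suppose that $T_1$ rounds are rejected, and $T_2$ rounds are accepted with a high probe. The mass of $z^\circ$ is never set to zero, so at the end it is $(1+\eta)^{T_2}\ge e^{\eta T_2/2}$. The total mass is multiplied by at most $1+\eta^2$ in an accepted round, and by at most $1-\eta/2$ in a rejected round. Thus $\eta T_2/2\le\lambda+\eta^2T-\eta T_1/2$, which is the claimed bound on $T_1+T_2$.
\end{proof}

\subsection{Choosing the groups}
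\label{sec:groups}

For each $j\in[k]$, we keep a list $P_j$ of probes known to lie in $K_j$; repetitions are allowed. Fix an integer $g\ge4$, and let $I$ be the set of indices whose list is currently empty. If $|I|\ge2g$, then the group consists of any $2g$ members of $I$. Otherwise let $q=\lfloor g-|I|/2\rfloor$. In this case the group is the union of
\begin{itemize}\itemsep0em
\item the set $I$,
\item the $q$ indices $j\notin I$ for which the leftmost point of $P_j$ is farthest to the right, and
\item the $q$ indices $j\notin I$ for which the rightmost point of $P_j$ is farthest to the left.
\end{itemize}
Ties are broken arbitrarily, and if fewer than $q$ indices lie outside $I$, then all are taken. A group has at most $2g$ members.

High entries can mislead this rule, and the algorithm cannot recognize them. We therefore delete one highest entry in every round. Let $\widehat P_j$ be the set of all points that were ever put on $P_j$. A point $z$ is \emph{certified} if every $\widehat P_j$ meets both $Q^-(z)$ and $Q^+(z)$. By Corollary~\ref{cor:quadrant}, certified points belong to $K$. The procedure is summarized as Algorithm~\ref{alg}.

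\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Finding a low point of $K$.}\label{alg}
$g\gets\max\{4,\lceil(k/\lambda)^{1/5}\rceil\}$,\quad $\eta\gets1/(10g^2)$,\quad $T\gets\lfloor(3k+100g^4\lambda)/(2g-4)\rfloor+1$\;
give mass $1$ to each point of $Z$, and let all lists be empty\;
\For{$t=1,\dots,T$, as long as the total mass is positive}{
 delete one entry of maximum height among all entries of all lists, if there is any\;
 choose the probe $z_t$ as in Section~\ref{sec:probes} and the group $J_t$ as in Section~\ref{sec:groups}\;
 test $z_t$ against $K_j$ for all $j\in J_t$\;
 \lIf{all tests succeed}{append $z_t$ to $P_j$ for all $j\in J_t$}
 update the masses\;
}
\Return a lowest certified point of the form $(\Delta_t,\delta_{t'})$, or \texttt{None} if there is no such point\;
\end{algorithm}

\begin{lemma}\label{lem:algorithm}
Algorithm~\ref{alg} makes at most $3k+O(k^{4/5}\lambda^{1/5}+\lambda)$ calls to $\cO$. Any point it returns lies in $K$. If $Z\cap K\ne\emptyset$, then it returns a low point.
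\end{lemma}
\begin{proof}
\emph{Number of calls.} Since $g/(g-2)\le1+4/g$, the number of calls is at most
\[
2gT\le\frac{g}{g-2}\,(3k+100g^4\lambda)+2g\le3k+\frac{12k}{g}+200g^4\lambda+2g.
\]
The choice of $g$ gives the stated bound.

\medskip\noindent\emph{Correctness.} A returned point is certified, so it lies in $K$. Suppose that $Z\cap K\ne\emptyset$ but no low point is returned. Let $a_j$ and $b_j$ be the smallest and the largest abscissa of a low point of $\widehat P_j$, with $a_j=+\infty$ and $b_j=-\infty$ if there is none. If $\max_ja_j\le\min_jb_j$, then the point with abscissa $\max_ja_j$ at the height of the highest low probe is certified, contrary to our assumption. Hence there is a real number $\xi$, different from all $\Delta_t$, with $\min_jb_j<\xi<\max_ja_j$. It has the following property.
\begin{equation}\label{eq:xi}
\text{For each side of $\xi$, some list never contains a low point on that side.}
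\end{equation}

Let $\varphi_j=3$ if $P_j$ contains no low point, $\varphi_j=2$ if it contains low points on exactly one side of $\xi$, and $\varphi_j=0$ if it contains low points on both sides. Let $H$ be the total number of high entries in the lists. The potential
\[
\Phi=\sum_{j\in[k]}\varphi_j+2gH
\]
is nonnegative and starts at $3k$. The deletion at the start of a round decreases $\Phi$ by $2g$ if $H>0$, and increases it by at most $2$ if $H=0$. Appending a high probe increases $\Phi$ by at most $4g^2$, and appending a low probe does not increase it. So no round increases $\Phi$ by more than $4g^2+2$.

We claim that a useful round decreases $\Phi$ by at least $2g-3$. This is clear if $H>0$ at its start. Otherwise all entries are low, and it suffices to show that appending the probe decreases $\Phi$ by at least $2g-1$. Each index of $I$ in the group contributes $1$, which settles the case $|I|\ge2g$. Let $|I|<2g$, and assume by symmetry that the probe is to the left of $\xi$. Consider the indices $j\notin I$ for which $P_j$ lies entirely to the right of $\xi$. They come first when the nonempty lists are ordered by their leftmost points from right to left. If there were fewer than $q$ of them, then all of them would be in the group. After the round, every list would then contain a low point to the left of $\xi$, contradicting~\eqref{eq:xi}. So the group contains at least $q$ of them, and each contributes $2$. The total is at least $|I|+2q\ge2g-1$, proving the claim.

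Let $T_0$ be the number of rounds that are not useful. By the above and Lemma~\ref{lem:probe},
\[
(2g-3)T\le3k+(4g^2+2g-1)T_0\le3k+5g^2\Bigl(2\eta T+\frac{2\lambda}{\eta}\Bigr)=3k+T+100g^4\lambda.
\]
This contradicts the choice of $T$.
\end{proof}

\begin{thm}\label{thm:upper}
In each of the following settings, a deterministic algorithm finds a deviation vector of minimum weighted span, or recognizes infeasibility, with at most $3k+O(k^{4/5}\lambda^{1/5}+\lambda)$ calls to $\cO$.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item The data are arbitrary reals, $\lambda=n+\log k$, and the computation between the calls is not restricted.
\item The costs, the finite bounds and the numbers $1/w(s)$ are integers of absolute value at most $\Gamma$, and $\lambda=\log(2n\Gamma)$. Apart from the calls, the running time is polynomial in $n$, $k$ and $\log\Gamma$.
\end{enumerate}
\end{thm}
\begin{proof}
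For (a), take the boundary lines of the inequalities in Lemma~\ref{lem:plane}(a) together with the line $\Delta=0$. Let $Z$ be the set of points where two non-parallel ones meet, so that $\ln|Z|=O(n+\log k)$. If $K\ne\emptyset$, then its lowest points form a nonempty face, because $\delta\ge0$ on $K$. This face either contains a vertex of $K$ or is a horizontal boundary line. In both cases it meets $Z$. By Lemma~\ref{lem:algorithm}, Algorithm~\ref{alg} then returns a lowest point $z$ of $K$, and $p_z$ is optimal. If $K=\emptyset$, then it returns \texttt{None}. Part~(b) is proved in Appendix~\ref{app}.
\end{proof}

Together with Theorem~\ref{thm:lower}, this determines the leading term.

\begin{cor}
If $k\to\infty$, $n/\log k\to\infty$ and $n/k\to0$, then the optimal worst-case number of calls of a deterministic algorithm for the weighted span objective is $(3+o(1))k$.
\end{cor}

\section{Randomization and the $\ell_\infty$-norm}
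\label{sec:compare}

We now show that the constant $3$ depends both on determinism and on the objective. The upper bound in the next theorem is an adaptation of Clarkson's sampling scheme~\cite{clarkson}.

\begin{thm}\label{thm:random}\mbox{}
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item There is a randomized algorithm for the weighted span objective that makes at most $2k+O(\sqrt{k\lambda}+\lambda)$ calls, where $\lambda=n+\log k$, and fails with probability at most $1/k$.
\item For every $\eps\in(0,1]$ there is a constant $C'_\eps$ such that the following holds for $k\ge C'_\eps$ and $n\ge C'_\eps\log k$. Every randomized algorithm that always makes at most $(2-\eps)k$ calls fails to compute the minimum span with probability at least $\eps^2/36$ on some unconstrained instance with unit weights and $0$--$1$ costs.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Upper bound.} Take $Z$ from the proof of Theorem~\ref{thm:upper}(a), and increase $\lambda$ by a constant factor so that $\lambda\ge\ln(k|Z|)$. For a nonempty $J\subseteq[k]$, Algorithm~\ref{alg} finds a lowest point of $\bigcap_{j\in J}K_j$ with $O(|J|+\lambda)$ calls, or shows that the instance is infeasible. Each coordinate of its output is the corresponding coordinate of a point of $Z$. So all outputs come from a fixed set of at most $e^{2\lambda}$ points.

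Let $J_0$ consist of $m=\lceil\sqrt{k\lambda}\rceil$ independent uniform samples from $[k]$. For $i=0,1,2$, compute a lowest point $z_i$ of $\bigcap_{j\in J_i}K_j$. For $i=0,1$, test $z_i$ against all $k$ sets, and let $J_{i+1}=J_i\cup\{j\mid z_i\notin K_j\}$. A set $K_j$ that misses $z_i$ contains all later points, so every $K_j$ contains at least two of $z_0,z_1,z_2$. Let $z$ have the median abscissa and the maximum height of these three points. By Corollary~\ref{cor:quadrant}, $z\in K$. No $z_i$ is higher than the optimum, so $z$ is a lowest point of $K$.

A fixed point lying outside more than $3k\lambda/m$ of the sets $K_j$ belongs to all sampled sets with probability at most $e^{-3\lambda}$. Both $z_0$ and $z_1$ belong to all sampled sets. By the union bound, $|J_2|\le m+6k\lambda/m$ holds with probability at least $1-e^{-\lambda}\ge1-1/k$. We abort if $J_1$ or $J_2$ is larger than this.

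\medskip\noindent\emph{Lower bound.} Let $M=\lceil18/\eps^2\rceil$, and let $v$ be the root of the $(M,1)$-tree. We use the construction of Section~\ref{sec:encode} with an $N$ that is fine for this tree. Choose $i\in[M]$ and $j^-,j^+\in[k]$ uniformly and independently, and define three systems:
\begin{itemize}\itemsep0em
\item $\cL^0$ has $\cL^0_j=B_v^+$ for every $j$;
\item $\cL^1$ arises from $\cL^0$ by adding a fixed grid line of $U^-_{v(+,i)}$ to the set with index $j^-$;
\item $\cL^2$ arises from $\cL^1$ by adding one of two fixed distinct parallel grid lines of $U^+_{v(+,i)}$, selected by a fair coin, to the set with index $j^+$.
\end{itemize}
The instance is $\cF(\cL^2)$. By Lemmas~\ref{lem:branch}(b) and~\ref{lem:value}, the two outcomes of the coin give different optimum values. The oracle breaks ties in favor of $\cF(\cL^0)$, then of $\cF(\cL^1)$, and then by a fixed order on $2^S$. By averaging, it suffices to bound the failure probability of a deterministic algorithm on this random instance.

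For large $k$, its calls can be split into a first and a second part, each with at most $(1-\eps/3)k$ calls. Let $J^-$ be the set of indices of the first part when the algorithm runs on $\cF(\cL^0)$; this set is fixed. Let $J^+$ be the set of indices of the second part when it runs on $\cF(\cL^1)$; this set depends only on $i$ and $j^-$. So with probability at least $\eps^2/9$ we have $j^-\notin J^-$ and $j^+\notin J^+$.

By Lemma~\ref{lem:expose}, there are at most $k$ pairs $(j,i')$ such that, in the first part of the run on $\cF(\cL^0)$, a call with index $j$ exposes $v(+,i')$. The probability that $(j^+,i)$ is such a pair is at most $1/M$. Hence, with probability at least $\eps^2/18$, we have $j^-\notin J^-$ and $j^+\notin J^+$, and $(j^+,i)$ is not such a pair.

Suppose that this event occurs; it does not involve the coin. By Lemma~\ref{lem:index} and the definition of exposing, the first part receives the same answers for all three systems. By Lemma~\ref{lem:index} again, the second part receives the same answers for $\cL^1$ and $\cL^2$. The output is then independent of the coin, so it is wrong with probability at least $1/2$.
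\end{proof}

Under the $\ell_\infty$-norm, the problem is essentially the maximum-finding problem of~\cite{gao}. We record its leading constant for comparison.

\begin{thm}\label{thm:infty}
For the weighted $\ell_\infty$-norm objective, $k+O(\sqrt{k\lambda}+\lambda)$ calls suffice for a deterministic algorithm, where $\lambda=n+\log k$. If $n\ge9(\lceil\log_2k\rceil+2)$, then every deterministic algorithm needs at least $k$ calls.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:plane}, the set $\{\alpha\in\R\mid(-\alpha,2\alpha)\in K_j\}$ has the form $[\alpha_j,+\infty)$ with $0\le\alpha_j\le+\infty$, and the optimum value is $\alpha^*=\max_j\alpha_j$. Each finite $\alpha_j$ is one of at most $3+k4^n$ known numbers. We use the probes of Section~\ref{sec:probes} with these numbers as the heights of the candidates, and with $\R\times[\alpha_j,+\infty)$ in the role of $K_j$. As before, $\lambda$ is scaled by a constant so that $\lambda\ge\ln|Z|$.

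Let $\bar\alpha_j$ be the smallest height accepted for $j$ so far, initially $+\infty$. In each round, test a single index with the largest $\bar\alpha_j$. We always have $\max_j\bar\alpha_j\ge\alpha^*$. While this inequality is strict, a useful round decreases the number of indices with $\bar\alpha_j>\alpha^*$. So equality holds after $k$ useful rounds, or from the start if $\alpha^*=+\infty$. Let $\eta=\min\{1/4,\sqrt{\lambda/k}\}$. By Lemma~\ref{lem:probe}, it suffices to run $\lceil(k+2\lambda/\eta)/(1-2\eta)\rceil=k+O(\sqrt{k\lambda}+\lambda)$ rounds.

For the lower bound, use the construction of Section~\ref{sec:encode} with $N=1$ and all $\cL_j$ empty. For every $j$, the $c^j$-cost of $F^*$ is $1$ and that of any other member is at least $3$, so the optimum value is $0$. After fewer than $k$ calls, some $j$ is not the index of any call. By Lemma~\ref{lem:index}, all answers remain valid if $E_{y^j}$ is added to the family. Since $c^j(E_{y^j})=0$, this makes the optimum value positive.
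\end{proof}

\section{Conclusions}

When $\log k\ll n\ll k$, the oracle bound of~\cite{span} for multiple cost functions can be lowered to $(3+o(1))k$, and deterministic algorithms cannot lower it further. In this range, the span is asymptotically three times as expensive as the $\ell_\infty$-norm, and randomization with vanishing error saves one of the three calls.

We have not determined the lower-order terms, or the best constant for the \emph{expected} number of calls of a randomized algorithm that never errs. Neither version of our algorithm is strongly polynomial, so the question of~\cite{span} on strongly polynomial running time is not addressed here.

\appendix
\section{Deferred proof}
\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
The inequalities of Lemma~\ref{lem:plane}(a) can be written with integer coefficients and right-hand sides of absolute value at most $C=2n\Gamma$. Let $G=2C^2$. By Cramer's rule, the points used as candidates in part~(a) have coordinates whose numerators and denominators are at most $G$ in absolute value. Let $\tau=G^{-4}$, and run Algorithm~\ref{alg} with the grid $Z=\tau\mathbb Z^2\cap[-G-1,G+1]^2$ instead. Then $\ln|Z|=O(\log(2n\Gamma))$, which gives the bound on the number of calls.

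\medskip\noindent\emph{Running time.} After $t$ rounds, the horizontal and vertical lines through the probes divide the plane into $O(t^2)$ cells of dimension $0$, $1$ or $2$. Within a cell, all grid points have the same mass, which is $0$ or a power of $1+\eta$ with exponent at most $t$. The mass of a half-plane or quadrant with axis-parallel sides can therefore be computed in polynomial time, and the next probe is found by binary search. After a failed test, finding a quadrant that misses $K_{j,F}$ amounts to intersecting $K_{j,F}$ with the horizontal line through the probe. This involves one concave piecewise linear function with at most $n$ breakpoints. The remaining steps clearly take polynomial time.

\medskip\noindent\emph{Rounding.} If $K=\emptyset$, then the algorithm returns \texttt{None}. Otherwise, write the set of lowest points of $K$ as $L\times\{\delta^*\}$, where $L$ is a closed interval. By the proof of part~(a), this set has a point in $[-G,G]^2$, and $\delta^*$ and the finite endpoints of $L$ have denominators at most $G$. From such a point we reach a point of $Z\cap K$ by adding multiples of $(-1,1)$ and $(0,1)$ with coefficients in $[0,\tau)$. Hence the algorithm returns a point $(\Delta,\delta)\in K$ with $\delta^*\le\delta\le\delta^*+2\tau$.

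Suppose that $\Delta$ lies to the left of the left endpoint $x$ of $L$. Some inequality $a\Delta'+b\delta'\ge e$ in the description of $K$ is tight at $(x,\delta^*)$ and has $a\ge1$. Therefore $x-\Delta\le b(\delta-\delta^*)\le2C\tau$. The same argument applies on the right, so $\Delta$ is at distance at most $2C\tau<1/(2G^2)$ from $L$.

For a rational number $x$, at most one fraction with denominator at most $G$ is at distance less than $1/(2G^2)$ from $x$. Continued fractions find it, or show that there is none, in polynomial time~\cite[Chapter~6]{schrijver}. Let $\langle x\rangle$ be this fraction if it exists, and $x$ otherwise. Then $\langle\delta\rangle=\delta^*$. If $\Delta\notin L$, then $\langle\Delta\rangle$ is an endpoint of $L$. If $\Delta\in L$, then $\langle\Delta\rangle\in L$, since otherwise an endpoint of $L$ would be a second such fraction. Thus $z=(\langle\Delta\rangle,\langle\delta\rangle)$ is a lowest point of $K$, and $p_z$ is optimal.
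\end{proof}

\end{document}
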